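\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[The limits of threshold strategies]{The limits of threshold strategies for a tandem network with renewal arrivals under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers arriving at a tandem of two or more exponential single server queues learn only the total population, and then join or balk. With Poisson arrivals a pure threshold equilibrium is known to exist. We determine how much of this result holds for renewal arrivals, assuming positive waiting cost rates that do not increase along the line. For every such network there are a reward and a renewal input with no pure equilibrium. Threshold equilibria, pure or mixed, exist for all rewards and all renewal inputs if and only if an explicit index $L$ of the network is at most one. For two nodes with equal cost rates, this means that one server is at least twice as fast as the other. In natural units, the worst case regret of the best threshold strategy, conditional on the observed population, is exactly $(L-1)^+/2$. All the counterexamples have two-phase hyperexponential interarrival times.
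\end{abstract}


\maketitle

\section{Introduction}\label{sc:introduction}
Threshold rules are the basic prediction of the economic theory of observable queues. In the model of \cite{naor:1969}, a customer who weighs a reward against a waiting cost joins an $M/M/1$ queue exactly when it is short enough. The arrival process plays no role in her choice, so the same rule is individually optimal in the $GI/M/1$ queue considered by \cite{yechiali:1971}. An account of the area is given in \cite{hassin:haviv:2003}.

In a network, the number of customers present no longer determines the state. Nevertheless, \cite{dauria:kanta:2015} proved that a two-node exponential tandem has a pure threshold equilibrium when this number is all that the customers know. The threshold does not even depend on the arrival rate. \cite{kim:kim:2016} extended the result to any number of nodes, and \cite{barbato:2024} to overtaking-free networks. Other kinds of information in a tandem are studied by \cite{snitkovsky:2025}. The results on the total population assume Poisson arrivals and rest on the product form of the stationary distribution. Since the arrival rate disappears from their conclusion, one may ask whether the arrival process matters at all.

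We answer this question for renewal arrivals and for cost rates that do not increase along the line. This class of costs includes the usual charge on the total sojourn time. For two nodes it is the condition $C_1\geq C_2$, one of the two conditions under which \cite{dauria:kanta:2015} show that the profit is monotone. We find that the guarantee of a \emph{pure} equilibrium is lost in every such tandem. The guarantee of a possibly mixed \emph{threshold} equilibrium depends on the network. With equal cost rates, it holds exactly when there is a single slowest node and the other nodes, if fed by a Poisson stream at the slowest rate, would together hold at most one customer on average. When this condition fails we construct examples in which every equilibrium is non-monotone: customers almost always balk at some population size, yet they always join when there is one more customer inside. We also compute how far from equilibrium the best threshold strategy can be.

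Equilibria that are not of threshold type are known in the $M/G/1$ queue, where the queue length is informative about the residual service time, see \cite{altman:hassin:2002} and \cite{kerner:2011}. For a queue whose arrival and service rates follow a hidden environment, \cite{avrachenkov:yechiali:2026} give a sufficient condition for the threshold form. Here the service times remain exponential, with known and constant rates, and only the interarrival law is changed. Our positive result relies on the interchangeability theorem of \cite{weber:1979}, which \cite{casamayor:2026} have also applied to the total population of an uncontrolled tandem with Poisson input.

Section \ref{sc:model} describes the game and the results. Section \ref{sc:states} compares the cost of joining behind a burst of customers with the cost in the Poisson model. Section \ref{sc:general} gives bounds valid for all renewal inputs, and Section \ref{sc:hyper} builds inputs that nearly produce both of these costs at once. The equilibria are analyzed in Section \ref{sc:equilibrium}.

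\section{The model}\label{sc:model}
There are $d\geq2$ nodes in series. Node $l$ has an infinite buffer and one FIFO server, with independent exponential service times of rate $\mu_l$. Customers arrive according to a renewal process, independent of the services, whose interarrival law $F$ is concentrated on $(0,\infty)$ and has finite mean. We call $F$ \emph{hyperexponential} if it is a mixture of two exponential laws.

The state is the vector $x\in\N^d$ of queue lengths, and $|x|=x_1+\dots+x_d$ is its \emph{level}. The unit vectors are denoted by $e_1,\dots,e_d$. An arriving customer is told only the level. If she balks she gets $0$. If she joins she gets $R-\sum_l C_lS_l$, where $R>0$ is the reward and $S_l$ is her sojourn time at node $l$. Throughout the paper we assume
\begin{equation}\label{eq:costs}
C_1\geq C_2\geq\dots\geq C_d>0 .
\end{equation}
Let $c(x)$ be the mean of $\sum_l C_lS_l$ for a customer who joins in state $x$. Later arrivals do not affect it.

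A \emph{strategy} is a sequence $q=(q_k)_{k\geq0}$, where $q_k$ is the probability of joining at level $k$. Since $c(x)\to\infty$ as $|x|\to\infty$, joining is a sure loss in expectation at high levels. We therefore consider strategies for which $K(q)=\min\{k:q_k=0\}$ is finite, and we set $q_k=0$ at the unreachable levels $k>K(q)$. A \emph{threshold strategy} $[n,\theta]$, with $n\in\N$ and $\theta\in[0,1]$, has $q_k=1$ for $k<n$, $q_n=\theta$ and $q_k=0$ for $k>n$. A strategy is \emph{pure} if it takes only the values $0$ and $1$. With our convention, every pure strategy is a threshold strategy.

When everybody uses $q$, the states seen by successive arrivals form an irreducible and aperiodic Markov chain on $\{x:|x|\leq K(q)\}$. If $Q$ has its stationary law, the expected cost and profit of joining at level $k\leq K(q)$ are
$$
T_q(k)=\E\big[c(Q)\,\big|\,|Q|=k\big], \qquad P_q(k)=R-T_q(k).
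$$
The \emph{regret} of $q$ is the most that a customer can gain by deviating after she has learned the level,
$$
r(q)=\max_{0\leq k\leq K(q)}\big\{P_q(k)^+-q_kP_q(k)\big\}.
$$
We say that $q$ is an \emph{equilibrium} if $r(q)=0$. This means that, for $k\leq K(q)$, we have $T_q(k)\leq R$ if $q_k>0$, and $T_q(k)\geq R$ if $q_k<1$.

Let $s$ be the first node with the smallest service rate, and define the index
\begin{equation}\label{eq:L}
L=\begin{cases}
\displaystyle\sum_{l\neq s}\frac{\mu_s}{\mu_l-\mu_s} & \text{if $s$ is the only slowest node and $C_s=C_1$,}\\[3mm]
\infty & \text{otherwise.}
\end{cases}
\end{equation}
Our main result, Theorem \ref{thm:main}, says that a threshold equilibrium exists for all $F$ and $R$ if and only if $L\leq1$, and that
$$
\sup_{F,\,R}\ \inf_{q\text{ threshold}} r(q)=\frac{C_1}{2\mu_s}\,(L-1)^+ .
$$

\begin{remark}
We deal with symmetric strategies that depend only on the level. Nothing is required at unreachable levels, so the nonexistence results do not rely on subgame perfection. The regret is conditional on the level and is not weighted by how often the level is seen.
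\end{remark}

\begin{remark}
From now on, the units of time and money are chosen so that $\mu_s=1$ and $C_1=1$. We write $M=\sum_l\mu_l$ and $\kappa=C_d/\mu_d$, and we set $\beta_l=1/(\mu_l-1)$ whenever $\mu_l>1$.
\end{remark}

\section{Mean sojourn costs}\label{sc:states}
Let $D_j=S_1+\dots+S_j$ be the time that a tagged customer needs to leave node $j$. With $C_{d+1}=0$ and $\delta_j=C_j-C_{j+1}$, assumption \eqref{eq:costs} gives
\begin{equation}\label{eq:layers}
\sum_{l=1}^d C_lS_l=\sum_{j=1}^d\delta_jD_j, \qquad \delta_j\geq0,\qquad \sum_{j=1}^d\delta_j=1 .
\end{equation}
Two sequences drive the analysis. The first is $b_k=c(ke_1)$, the cost of joining behind a burst of $k$ customers who are all still at the first node. The second is
$$
w_k=\sum_{|x|=k}p_k(x)\,c(x), \qquad\text{where}\qquad p_k(x)=\frac1{h_k}\prod_{l=1}^d\mu_l^{-x_l}
$$
and $h_k$ makes $p_k$ a probability on level $k$. With Poisson arrivals, $p_k$ is the conditional law of the state given the level, so that $T_q(k)=w_k$.

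The first lemma is a coupling argument of the kind used in \cite{dauria:kanta:2015}.

\begin{lemma}\label{lm:path}
If $|x|=k$, then $(k+1)\kappa\leq c(x)\leq b_k$ and $c(x+e_1)\geq c(x)+\kappa$. Moreover, $c(e_l)\leq b_1-1/\mu_1$ for $l\geq2$.
\end{lemma}
\begin{proof}
Number the customers $1,\dots,k+1$ in order of arrival, the last being the tagged one. Let $\xi_{i,l}$ be the remaining service time of customer $i$ at node $l$. It is zero if she has already passed that node, and exponential otherwise. The exit times satisfy
$$
t_{i,l}=\max(t_{i-1,l},t_{i,l-1})+\xi_{i,l},\qquad t_{0,l}=t_{i,0}=0,
$$
and $D_j=t_{k+1,j}$. They are nondecreasing in each $\xi_{i,l}$, and in state $ke_1$ no $\xi_{i,l}$ is set to zero. By \eqref{eq:layers}, this gives $c(x)\leq b_k$. The lower bound follows from $D_d\geq\sum_i\xi_{i,d}$. For one more customer we have $t_{k+2,j}\geq t_{k+1,j}+\xi_{k+2,j}$, which gives $c(x+e_1)\geq c(x)+\kappa$. Finally, setting $\xi_{1,1}$ to zero reduces every exit time by exactly $\xi_{1,1}$, which proves the last claim.
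\end{proof}

We shall use the following two classical facts.
\begin{itemize}
\item[(W)] If an initially empty tandem of exponential single server queues is fed by an arbitrary input, independent of the service times, then the law of its departure process does not depend on the order of the nodes \citep{weber:1979}.
\item[(A)] In the stationary closed cyclic network with nodes $1,\dots,d$ and $k+1$ customers, a customer entering any given node sees the others distributed according to $p_k$ \citep{kelly:1979,reiser:lavenberg:1980}.
\end{itemize}
When $L<\infty$ we have $\delta_j=0$ for $j<s$, and we define
\begin{equation}\label{eq:alpha}
\alpha=1-\sum_{l>s}(1-C_l)\beta_l=1-\sum_{j\geq s}\delta_j\sum_{l>j}\beta_l .
\end{equation}

\begin{lemma}\label{lm:bw}
The sequences $b_k$ and $w_k$ are strictly increasing, and for every fixed $i\in\N$
\begin{equation}\label{eq:gap}
\lim_{k\to\infty}(b_k-w_{k+i})=L-i .
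\end{equation}
If $L<\infty$, then $b_k<k+\alpha+L$ for all $k$.
\end{lemma}
\begin{proof}
The monotonicity of $b_k$ is contained in Lemma \ref{lm:path}. We compute $w_k$ through the closed network, as in \cite{barbato:2024}. A customer entering node $1$ of the cycle is not overtaken during her lap, so by (A) the mean cost of the lap is $w_k$. Applying (A) at every node gives
$$
w_k=\sum_{l=1}^d C_l\,\frac{1+n_l(k)}{\mu_l},\qquad
n_l(k)=\sum_{|x|=k}x_l\,p_k(x)=\sum_{m=1}^k\mu_l^{-m}\,\frac{h_{k-m}}{h_k}.
$$
The sequence $h_k$ is a convolution of geometric sequences, one of which is constant. It is therefore log-concave and nondecreasing. By log-concavity each $n_l(k)$ is nondecreasing in $k$. As $\sum_ln_l(k)=k$, the sequence $w_k$ is strictly increasing.

Since $h_k$ is nondecreasing, $n_l(k)\leq\beta_l$ when $\mu_l>1$. The nodes of rate one have $C_l\leq C_s$, and so
\begin{equation}\label{eq:wupper}
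w_k\leq C_sk+O(1).
\end{equation}
If $L<\infty$, then $h_k$ has a finite limit and $n_l(k)\to\beta_l$ for $l\neq s$. Using $(1+\beta_l)/\mu_l=\beta_l$, we get $w_k-k\to\alpha$.

Let $G_j(k)$ be the mean of $D_j$ in state $ke_1$, so that $b_k=\sum_j\delta_jG_j(k)$. For $j\geq s$, use (W) on the first $j$ nodes to move node $s$ to the front. The tagged customer leaves it after a mean time $k+1$. She is then customer number $k+1$ of a Poisson stream of rate one that feeds the other $j-1$ nodes, initially empty. By the monotone construction of \cite{loynes:1962}, her mean sojourn time in those nodes is nondecreasing in $k$. It tends to infinity if one of them has rate one. Otherwise it tends to the stationary value $\sum_{l\leq j,\,l\neq s}\beta_l$. For $j\geq2$ it stays strictly below this value, because in the stationary system the work left by earlier customers delays her with positive probability.

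If $L<\infty$, we have shown that $G_j(k)-(k+1)$ tends from below to $L-\sum_{l>j}\beta_l$, with strict inequality for $j=d$. Since $\delta_d>0$, \eqref{eq:alpha} shows that $b_k-k$ tends to $\alpha+L$ and is strictly smaller. This proves the lemma in this case.

If $L=\infty$, we use $G_j(k)\geq(k+1)/\mu_1$ for $j<s$ and $G_j(k)\geq k+1$ for $j\geq s$ to get
$$
b_k-C_s(k+1)\geq(1-C_s)\frac{k+1}{\mu_1}+C_d\big(G_d(k)-k-1\big).
$$
Both terms are nonnegative. The first diverges if $C_s<1$, and the second diverges if there are two slowest nodes. Together with \eqref{eq:wupper} this gives \eqref{eq:gap}.
\end{proof}

\section{Expected costs under general arrivals}\label{sc:general}
Without Poisson arrivals, the conditional law of the state depends on both $F$ and $q$. We show that, if $L$ is finite, the level still determines the expected cost up to an error of $L$.

\begin{lemma}\label{lm:band}
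If $L<\infty$, then for every $F$, every $q$ and every $k\leq K(q)$,
$$
k+\alpha\leq T_q(k)<k+\alpha+L .
$$
\end{lemma}
\begin{proof}
The upper bound follows from Lemmas \ref{lm:path} and \ref{lm:bw}. For the lower bound we start the network empty. It is enough to bound the expected cost of the $n$-th arrival, given that she sees level $k$, and then let $n\to\infty$.

We cannot apply (W) directly, because admissions depend on departures. Condition on the first $n$ arrival epochs, the last of which is called $t$, and on the uniform variables that the customers use to randomize. For $J\subset\{1,\dots,n-1\}$, consider the uncontrolled network that receives exactly the customers in $J$, followed by the tagged customer at time $t$. Its input is deterministic. Let $B$ be the event that the rule $q$, applied to the levels of this network at the first $n-1$ arrival epochs, selects exactly $J$, and that the tagged customer finds level $k$.

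By induction on the arrivals, $B$ is also the event that the controlled network admits exactly $J$ and shows level $k$ at time $t$. On $B$ the two networks coincide. Note that $B$ is determined by the departures from node $d$ of the uncontrolled network during $[0,t]$. Let $Q$ be the state found by the tagged customer in that network. We claim that, whenever $B$ has positive probability,
\begin{align}
\E[D_j\,|\,B]&\geq1+\E[Q_1+\dots+Q_j\,|\,B] &&\text{for } j\geq s, \label{eq:claim1}\\
\E[Q_l\,|\,B]&\leq\beta_l &&\text{for } l>s. \label{eq:claim2}
\end{align}

The variables $\ind_B$, $D_j$ and $Q_1+\dots+Q_j$ are functions of the departure process of node $j$ and of the service times at the later nodes. By (W), their joint law is unchanged if the first $j$ nodes are reordered with the slowest one last. In that order, the tagged customer and all the $Q_1+\dots+Q_j$ customers ahead of her in these nodes still have to complete a service at the node of rate one. Since $B$ depends only on the past, \eqref{eq:claim1} follows from the memoryless property.

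To prove \eqref{eq:claim2}, note that $\ind_B$ and $Q_l$ are functions of the departure process of node $l-1$ and of the service times at the later nodes. By (W) we may assume that $l-1$ is the slowest node. Condition also on the service times at the nodes before $l-1$, so that the input to the pair of nodes $l-1,l$ is deterministic. Replace the part of this input from time $t$ onwards by a batch of $m$ customers at time $t$. This affects neither $B$ nor $Q$. Let $V_m$ be the time that the last customer of the batch needs to leave node $l$. The proof of \eqref{eq:claim1}, applied to the pair, gives
$$
\E[V_m\,|\,B]\geq m+\E[Q_{l-1}+Q_l\,|\,B].
$$
On the other hand, with the slow node first, that customer leaves node $l-1$ after a mean time $m+\E[Q_{l-1}\,|\,B]$. Until then node $l$ is an $M/M/1$ queue with arrival rate one, started from one of finitely many states. Her mean sojourn time at node $l$ therefore tends to $\beta_l$ as $m\to\infty$. Comparing the two computations proves \eqref{eq:claim2}.

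On $B$ we have $|Q|=k$, so the two claims give $\E[D_j\,|\,B]\geq k+1-\sum_{l>j}\beta_l$ for $j\geq s$. By \eqref{eq:layers} and \eqref{eq:alpha}, the expected cost given $B$ is at least $k+\alpha$. Averaging over $J$ and over the conditioning variables completes the proof.
\end{proof}

We also need $T_q(k)$ to be continuous uniformly in $q$, even when level $k$ is very unlikely. Fix $N\geq1$, and let $\mathcal A$ be the set of stochastic matrices $A$ on $\{x:|x|\leq N\}$ such that
$$
A(x,0)>0,\qquad A(x,x)>0,\qquad A(x,z)=0\ \text{ for } |z|>|x| .
$$
The matrix $A_F$ that describes the evolution of the network during one interarrival time belongs to $\mathcal A$. Given $A\in\mathcal A$ and $q=(q_0,\dots,q_{N-1})\in[0,1]^N$, with $q_N=0$, the states seen by the arrivals have transition matrix
$$
\Pi(x,z)=q_{|x|}A(x+e_1,z)+(1-q_{|x|})A(x,z).
$$
It has a unique stationary law $\nu$, which we use to define $T_q(k)$ for any $A\in\mathcal A$.

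\begin{lemma}\label{lm:cont}
There are continuous functions $\tau_0,\dots,\tau_N$ on $[0,1]^N\times\mathcal A$ such that $\tau_k(q,A)=T_q(k)$ whenever $k\leq K(q)$.
\end{lemma}
\begin{proof}
Let $\sigma(x)=\prod_{k<|x|}q_k$. For $q\in(0,1]^N$, set $v(x)=\nu(x)/(\nu(0)\sigma(x))$ and $\tilde\Pi(x,z)=\sigma(x)\Pi(x,z)/\sigma(z)$. Then
\begin{equation}\label{eq:v}
v(0)=1,\qquad v(z)=\sum_xv(x)\tilde\Pi(x,z)\quad\text{for } z\neq0 .
\end{equation}
The level rises by at most one in a step, and an upward step from $x$ carries the factor $q_{|x|}$. Hence the entries of $\tilde\Pi$ are polynomials in $(q,A)$.

Denote by a superscript $\circ$ the restriction of a matrix to the nonzero states. The identity $\det(I-\tilde\Pi^\circ)=\det(I-\Pi^\circ)$ holds by similarity, and it extends to the closed cube. Its right side never vanishes, as all row sums of $\Pi^\circ$ are less than one. So \eqref{eq:v} defines a continuous and nonnegative $v$ on $[0,1]^N\times\mathcal A$, and $\nu=\nu(0)\sigma v$ holds there by continuity. By \eqref{eq:v},
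$$
v(ke_1)\geq v((k-1)e_1)\,A(ke_1,ke_1),
$$
so $v$ has positive mass on every level. We may then take $\tau_k=\sum_{|x|=k}v(x)c(x)\big/\sum_{|x|=k}v(x)$.
\end{proof}

\begin{corollary}\label{cor:exist}
For every $F$ and $R$ there is an equilibrium. If $N\kappa>R$, every equilibrium has $K(q)\leq N$.
\end{corollary}
\begin{proof}
If $N\kappa>R$, joining at level $N$ gives a negative profit by Lemma \ref{lm:path}. This proves the second claim. By Brouwer's theorem, the map on $[0,1]^N$ with coordinates $\min\{1,(q_k+R-\tau_k(q,A_F))^+\}$ has a fixed point. Completed by $q_N=0$ and truncated at its first zero, this point is an equilibrium.
\end{proof}

\section{Expected costs under hyperexponential arrivals}\label{sc:hyper}
The examples use the following law, with parameters $\lambda,\gamma,\eta>0$. With probability $\lambda/(\lambda+\gamma)$ an interarrival time is exponential with rate $\lambda+\gamma$. Otherwise it is a \emph{pause}, exponential with rate $\eta$.

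Think of long periods of intense arrivals, separated by pauses that empty the network. The low levels are crossed once per period, in an initial burst, so their cost should be $b_k$. The two highest levels are visited again and again, so their cost should be $w_k$. We now prove this, uniformly over the strategies.

As $\eta\to0$, the matrix $A_F$ tends to the element of $\mathcal A$ in which a pause always empties the network. By Lemma \ref{lm:cont} and compactness, for fixed $\lambda$, $\gamma$ and $N$,
\begin{equation}\label{eq:eta}
T_q(k)\to T_q^0(k)\quad\text{as }\eta\to0,\quad\text{uniformly over $q$ and $k$ with } k\leq K(q)\leq N .
\end{equation}
Here $T^0_q$ refers to the network with Poisson arrivals of rate $\lambda$ that is cleared at the epochs of an independent Poisson process of rate $\gamma$. Indeed, in that network an arrival is followed either by another arrival, with probability $\lambda/(\lambda+\gamma)$ and after an exponential time of rate $\lambda+\gamma$, or by a clearing.

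Write $K=K(q)$ and $a_k=\lambda q_k$. Call a \emph{cycle} the time between two clearing epochs, and let $g(x)$ be the mean time spent in state $x$ during a cycle. Put $g_k=\sum_{|x|=k}g(x)$, and $y_k(x)=g(x)/g_k$ for $|x|=k$. These functions are zero outside the state space. Since Poisson arrivals see time averages,
$$
T^0_q(k)=\sum_{|x|=k}y_k(x)\,c(x).
$$
With $M(x)=\sum_l\mu_l\ind\{x_l>0\}$, the balance equation at a state of level $k$ is
\begin{equation}\label{eq:bal}
\begin{split}
(\gamma+a_k+M(x))\,g(x)={}&\ind\{x=0\}+a_{k-1}\,g(x-e_1)\\
&+\sum_{l<d}\mu_l\,g(x+e_l-e_{l+1})+\mu_d\,g(x+e_d).
\end{split}
\end{equation}
Finally, $u_k=a_kg_k$ is the mean number of customers admitted at level $k$ in a cycle.

\begin{lemma}\label{lm:fast}
For $1\leq j\leq K-2$,
$$
\sum_{|x|=j}\big|y_j(x)-y_{j-1}(x-e_1)\big|\leq\frac{2(\gamma+3M)(1+M/\gamma)}{\min(a_j,a_{j+1})}.
$$
\end{lemma}
\begin{proof}
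Equating the flows into and out of the set $\{|x|>k\}$, we obtain
$$
\gamma\sum_{i>k}g_i\leq u_k\leq(\gamma+M)\sum_{i>k}g_i .
$$
Hence $u_j$ and $u_{j+1}$ are at most $(1+M/\gamma)u_{j-1}$. By \eqref{eq:bal},
\begin{align*}
\sum_{|x|=j}\big|u_jy_j(x)-u_{j-1}y_{j-1}(x-e_1)\big|
&\leq(\gamma+2M)g_j+Mg_{j+1}\\
&\leq\frac{(\gamma+3M)(1+M/\gamma)}{\min(a_j,a_{j+1})}\,u_{j-1}.
\end{align*}
The left side is also an upper bound for $|u_j-u_{j-1}|$. Replacing $u_j$ by $u_{j-1}$ on the left therefore at most doubles the bound, and we conclude by dividing by $u_{j-1}$.
\end{proof}

\begin{lemma}\label{lm:top}
Fix $K\geq1$. As $\gamma\to0$, we have $y_K\to p_K$ and $y_{K-1}\to p_{K-1}$, uniformly in $(a_0,\dots,a_{K-1})\in(0,\infty)^K$.
\end{lemma}
\begin{proof}
It suffices to show that every sequence of parameters with $\gamma\to0$ has a subsequence along which the two limits hold. We may assume that each $a_k$ converges in $[0,\infty]$. Recall that $a_K=0$, and let $j$ be the smallest index such that $a_j,\dots,a_K$ all have finite limits. Then either $j=0$ or $a_{j-1}\to\infty$.

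Let $\pi(x)=\prod_{k<|x|}a_k\prod_l\mu_l^{-x_l}$, and let $f$ be the multiple of $g/\pi$ whose maximum on level $j$ is one. Dividing \eqref{eq:bal} by $\pi(x)$, as in the usual time reversal, gives for $|x|=k\geq1$
\begin{equation}\label{eq:rev}
\gamma f(x)=a_k\big[f(x+e_d)-f(x)\big]+\sum_{l:\,x_l>0}\mu_l\big[f(x-e_l+e_{l-1})-f(x)\big].
\end{equation}
Here $e_0=0$, and the first term is absent if $k=K$. The left side is positive, so one of the brackets is positive. It follows that the maximum of $f$ over the levels $j,\dots,K$ is attained on level $j$. Thus $0<f\leq1$ on these levels, and we may assume that $f$ converges there to a function $\varphi$.

Let $Z$ be the set of minimizers of $\varphi$, and take $x\in Z$ with $x\neq0$. We check that every bracket in \eqref{eq:rev} has a nonnegative lower limit. This is clear except for the bracket that contains $z=x-e_1$ when $|x|=j$. In that case $a_{j-1}\to\infty$, and \eqref{eq:bal} at $z$ gives
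$$
(\gamma+a_{j-1}+M)f(z)\geq a_{j-1}f(z+e_d).
$$
Therefore $\liminf f(z)\geq\varphi(z+e_d)\geq\varphi(x)$, as required.

Since $\gamma f(x)\to0$ and $a_k$ is bounded, all the brackets in the sum over $l$ tend to zero. So $Z$ is closed under three operations: moving a customer from a node $l\geq2$ to node $l-1$, removing a customer from node $1$ above level $j$, and moving a customer from node $1$ to node $d$ on level $j$. These operations lead from any state of the levels $j,\dots,K$ to every state of level $j$. Hence $Z$ contains all of level $j$, where the maximum of $\varphi$ is one. We conclude that $\varphi\equiv1$, and so $y_K\to p_K$.

Now let $|x|=K-1$ and $z=x+e_1$. Equation \eqref{eq:bal} at $z$, divided by $g_K$, reads
$$
\frac{u_{K-1}}{g_K}\,y_{K-1}(x)=(\gamma+M(z))\,y_K(z)-\sum_{l<d}\mu_l\,y_K(z+e_l-e_{l+1}).
$$
Because $\mu_lp_K(z+e_l-e_{l+1})=\mu_{l+1}p_K(z)\ind\{z_{l+1}>0\}$, the right side tends to
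$$
\mu_1p_K(z)=\frac{h_{K-1}}{h_K}\,p_{K-1}(x).
$$
Summing over $x$ shows that $u_{K-1}/g_K\to h_{K-1}/h_K$, and then $y_{K-1}\to p_{K-1}$.
\end{proof}

\begin{corollary}\label{cor:example}
For every $N\geq1$ and $\varepsilon\in(0,1)$ there is a hyperexponential law $F$ under which all strategies with $K=K(q)\leq N$ satisfy the following.
\begin{itemize}
\item[(a)] $|T_q(k)-w_k|<\varepsilon$ if $k\geq0$ and $k\in\{K-1,K\}$.
\item[(b)] $|T_q(k)-b_k|<\varepsilon$ if $q_0,\dots,q_{k+1}\geq\varepsilon$.
\item[(c)] $T_q(j)>T_q(j-1)$ if $j\geq1$ and $q_j,q_{j+1}\geq\varepsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
The function $c$ is bounded by $b_N$ on the states involved, and $T_q(0)=w_0=b_0$. First choose $\gamma$, by Lemma \ref{lm:top}, so that (a) holds for $T^0_q$ with error at most $\varepsilon/2$, whatever the value of $\lambda$.

If $q_j,q_{j+1}\geq\varepsilon$, the denominator in Lemma \ref{lm:fast} is at least $\lambda\varepsilon$. Since $c(x+e_1)\geq c(x)+\kappa$, for large $\lambda$ we get $T^0_q(j)\geq T^0_q(j-1)+\kappa/2$ under the hypothesis of (c). Under the hypothesis of (b), we apply Lemma \ref{lm:fast} for $j=1,\dots,k$. It shows that $y_k$ tends uniformly to the point mass at $ke_1$ as $\lambda\to\infty$. So for large $\lambda$, (b) holds for $T^0_q$ with error at most $\varepsilon/2$. Fix such a $\lambda$, and finally choose $\eta$ small by \eqref{eq:eta}.
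\end{proof}

\begin{remark}
The probability $\gamma/(\lambda+\gamma)$ of a pause can be made as small as we wish. Thus the law $F$ in Corollary \ref{cor:example} can be taken arbitrarily close to an exponential law in total variation. No closeness of the moments is claimed, since the pauses are very long.
\end{remark}

\section{Equilibrium strategies}\label{sc:equilibrium}
We first show that no choice of the service rates guarantees a pure equilibrium. This example uses short cycles instead of long ones.

\begin{theorem}\label{thm:pure}
For every $d\geq2$, all service rates and all costs satisfying \eqref{eq:costs}, there are a hyperexponential law $F$ and a reward $R>c(0)$ for which no pure strategy is an equilibrium.
\end{theorem}
\begin{proof}
Take $\gamma$ large, $\lambda=\gamma^2$ and $R=b_1-\gamma^{-3/2}$. Then $R>b_0=c(0)$, which excludes the pure strategy with $K=0$.

Let $K=1$. Equation \eqref{eq:bal} at $e_2$ gives $(\gamma+\mu_2)g(e_2)=\mu_1g(e_1)$, so $1-y_1(e_1)\geq\mu_1/(\gamma+M)$. By Lemma \ref{lm:path},
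\begin{equation}\label{eq:pure1}
T^0_q(1)\leq b_1-\frac1{\gamma+M}<R .
\end{equation}

Let $K\geq2$, so that $a_0=a_1=\lambda$. Summing \eqref{eq:bal} over $e_2,\dots,e_d$, we get
$$
u_1\big(1-y_1(e_1)\big)\leq Mg_1+\omega,
$$
where $\omega$ is the mean number of service completions at node $d$ in a cycle. A cycle contains at least $i$ service completions with probability at most $(M/(M+\gamma))^i$, and the first of them is not at node $d$. Summing over $i\geq2$ gives $\omega\leq M^2/\gamma^2$. Also, $u_1$ is at least the probability that the first two events of a cycle are arrivals, so $u_1\geq(\lambda/(\lambda+\gamma+M))^2\geq1/2$. Since $g_1/u_1=\gamma^{-2}$, we obtain
\begin{equation}\label{eq:pure2}
T^0_q(1)\geq b_1\,y_1(e_1)\geq b_1\Big(1-\frac{M+2M^2}{\gamma^2}\Big)>R
\end{equation}
for all large $\gamma$, uniformly in $K\geq2$.

Fix such a $\gamma$, and fix $N$ with $N\kappa>R$. By \eqref{eq:eta}, for small $\eta$ the strict comparisons with $R$ in \eqref{eq:pure1} and \eqref{eq:pure2} also hold for $T_q(1)$, for all $K\leq N$. A customer who sees level $1$ then prefers to join if $K=1$, and to balk if $2\leq K\leq N$. Larger values of $K$ are excluded by Corollary \ref{cor:exist}.
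\end{proof}

When a burst is costly enough, the equilibria lose their monotonicity as well. Recall that equilibria always exist, by Corollary \ref{cor:exist}.

\begin{theorem}\label{thm:shape}
Assume \eqref{eq:costs}. Let $0\leq n\leq K-2$ and $w_{K-1}<R<\min(w_K,b_n)$. For every $\varepsilon\in(0,1)$ there is a hyperexponential law $F$ under which every equilibrium $q$ satisfies
$$
0<q_{K-2}<\varepsilon,\qquad q_{K-1}=1,\qquad q_K=0,
$$
and has $0<q_k<\varepsilon$ for at least $\lfloor(K-n)/2\rfloor$ values of $k$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is smaller than $R-w_{K-1}$, $w_K-R$ and $b_n-R$. Take $N$ with $N\kappa>R$, and take $F$ from Corollary \ref{cor:example}. Let $q$ be an equilibrium, and put $K'=K(q)\leq N$.

From $T_q(K')\geq R$ and (a) we get $w_{K'}>w_{K-1}$, so $K'\geq K$. From $T_q(K'-1)\leq R$ and (a) we get $w_{K'-1}<w_K$, so $K'=K$. Using (a) once more, $T_q(K-1)<R$, and hence $q_{K-1}=1$.

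Suppose that $q_k,q_{k+1}\geq\varepsilon$ for some $k\geq n$. Let $j\leq k$ be the smallest index with $q_j,\dots,q_{k+1}\geq\varepsilon$. If $j=0$, then (b) gives $T_q(k)>b_n-\varepsilon>R$, which contradicts $q_k>0$. If $j\geq1$, then $q_{j-1}<1$, so $T_q(j-1)\geq R$. By (c) we have $T_q(j)>R$, which contradicts $q_j>0$.

Hence, of any two consecutive levels among $n,\dots,K-1$, at least one has $0<q_k<\varepsilon$. Both remaining claims follow.
\end{proof}

\begin{corollary}\label{cor:balanced}
Let $d=2$ and $\mu_1=\mu_2=C_1=C_2=1$. For $R=6.1$ and any $\varepsilon\in(0,1)$, there is a hyperexponential law under which every equilibrium has the form
$$
(q_0,\dots,q_5)=(1,1,1,\theta,1,0),\qquad 0<\theta<\varepsilon .
$$
As $R\to\infty$ through non-integer values, there are hyperexponential laws, depending on $R$, under which every equilibrium randomizes at no fewer than $(1+o(1))\sqrt{R/\pi}$ levels.
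\end{corollary}
\begin{proof}
Here $w_k=k+2$. By Lindley's recursion at the second node, $b_k=k+2+\E\max_{0\leq i\leq k}U_i$, where $U$ is a random walk whose steps are differences of two independent unit exponentials. Kac's identity, see \cite{spitzer:1956}, states that this expected maximum equals $\sum_{i=1}^k\E[U_i^+]/i$. As $U_i$ is the difference of two independent Erlang variables of order $i$, we have $\E[U_i^+]=i\binom{2i}{i}4^{-i}$. Therefore
$$
b_k=k+1+\sum_{i=0}^k\binom{2i}{i}4^{-i}=k+(2+o(1))\sqrt{k/\pi}.
$$
In particular $b_2=39/8$ and $b_3=99/16$. For $R=6.1$, Theorem \ref{thm:shape} applies with $K=5$ and $n=3$, while $b_2<R$ forces $q_0=q_1=q_2=1$. For large non-integer $R$, it applies with $K=\lfloor R\rfloor-1$ and with the first $n$ such that $b_n>R$. Then $K-n=(2+o(1))\sqrt{R/\pi}$.
\end{proof}

\begin{remark}
If $1<L<\infty$, then by \eqref{eq:gap} the hypothesis of Theorem \ref{thm:shape} can be met with $K-n=\lceil L\rceil$. All equilibria can thus be forced to randomize at $\lfloor\lceil L\rceil/2\rfloor$ levels or more. This is the right order. Indeed, randomization at level $k$ requires $T_q(k)=R$, which by Lemma \ref{lm:band} is possible for at most $\lceil L\rceil$ values of $k$. If $L=\infty$, then $K-n$ can be arbitrarily large.
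\end{remark}

We can now prove the main result, which we state in the original units.

\begin{theorem}\label{thm:main}
Let $d\geq2$, assume \eqref{eq:costs}, and let $L$ be given by \eqref{eq:L}.
\begin{itemize}
\item[(i)] If $L\leq1$, then for every renewal input and every reward there is an equilibrium, and every equilibrium is a threshold strategy.
\item[(ii)] If $L>1$, there are a hyperexponential law and a reward for which no threshold strategy, pure or mixed, is an equilibrium.
\item[(iii)] In all cases
$$
\sup_{F,\,R}\ \inf_{q\text{ \rm threshold}} r(q)=\frac{C_1}{2\mu_s}\,(L-1)^+,
$$
and the supremum is the same if $F$ is restricted to hyperexponential laws.
\end{itemize}
For $d=2$ and $C_1=C_2$, the condition $L\leq1$ reads $\max(\mu_1,\mu_2)\geq2\min(\mu_1,\mu_2)$. For $d=2$ and $C_1>C_2$, it reads $\mu_2\geq2\mu_1$.
\end{theorem}
\begin{proof}
We keep the normalization $\mu_s=C_1=1$.

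Let $L\leq1$. An equilibrium $q$ exists by Corollary \ref{cor:exist}, and $T_q$ is strictly increasing by Lemma \ref{lm:band}. If $n$ is the first level with $q_n<1$, then $T_q(n)\geq R$. So either $q_n=0$, or $T_q(n+1)>R$ and $q_{n+1}=0$. This proves (i), and also (iii) for $L\leq1$.

Next we prove the upper bound in (iii) for $1<L<\infty$. Given $F$ and $R$, put
$$
\zeta=\frac{L-1}2,\qquad n=\max\{0,\lceil R-\alpha-1-\zeta\rceil\},
$$
and consider the strategies $q=[n,\theta]$. If level $n+1$ is reachable, Lemma \ref{lm:band} gives $T_q(n+1)\geq n+1+\alpha\geq R-\zeta$. If $n\geq1$, then $n<R-\alpha-\zeta$, and for $k<n$ the same lemma gives
$$
T_q(k)<n-1+\alpha+L<R+\zeta .
$$
So the gain from deviating is at most $\zeta$ at every level other than $n$.

By Lemma \ref{lm:cont}, the function $\psi(\theta)=P_{[n,\theta]}(n)$ is continuous on $[0,1]$. Take $\theta=0$ if $\psi(0)\leq0$. Otherwise take $\theta=1$ if $\psi(1)\geq0$, and a zero of $\psi$ in the remaining case. Then nothing is gained by deviating at level $n$, and $r(q)\leq\zeta$.

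It remains to prove the lower bound for $L>1$. By \eqref{eq:gap}, the number
$$
\Delta_n=\frac{b_n-w_{n+1}}2
$$
is positive for large $n$ and tends to $(L-1)/2$. Fix such an $n$, and let $R=w_{n+1}+\Delta_n=b_n-\Delta_n$. Choose $N$ with $N\kappa\geq R+\Delta_n$, choose $0<\varepsilon<\min(1,\Delta_n)$, and take $F$ from Corollary \ref{cor:example}. We show that every threshold strategy $q$ satisfies
\begin{equation}\label{eq:lower}
r(q)\geq(1-\varepsilon)(\Delta_n-\varepsilon)>0 .
\end{equation}

If $K(q)>N$, then $q_{N-1}=1$, and Lemma \ref{lm:path} gives $r(q)\geq N\kappa-R\geq\Delta_n$. Otherwise let $i$ be the first level with $q_i<\varepsilon$. Since $q$ is a threshold strategy, $i$ is either $K(q)-1$ or $K(q)$. If $i\leq n+1$, then (a) gives
$$
P_q(i)>R-w_{n+1}-\varepsilon=\Delta_n-\varepsilon .
$$
Customers balk at this level with probability greater than $1-\varepsilon$, so \eqref{eq:lower} holds. If $i\geq n+2$, then $q_n=1$, and (b) gives
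$$
P_q(n)<R-b_n+\varepsilon=-(\Delta_n-\varepsilon),
$$
so \eqref{eq:lower} holds again. This proves (ii). Letting $\varepsilon\to0$ and then $n\to\infty$ completes the proof of (iii). The two-node conditions follow directly from \eqref{eq:L}.
\end{proof}

\section{Conclusions}
In a single exponential queue the threshold rule is insensitive to the arrival process. In a tandem where only the total population is known, this is no longer true. For nonincreasing cost rates, a renewal input can always destroy the pure equilibria for some reward, and it can destroy all threshold equilibria exactly when $L>1$. Two-phase hyperexponential laws already approach the worst case regret over all renewal inputs.

Two questions remain open. Our analysis does not cover cost rates that increase along the line, for which the weights in \eqref{eq:layers} can be negative. Also, our examples are more variable than a Poisson stream, and we do not know whether threshold equilibria always exist for regular inputs, such as those with an increasing failure rate.

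\end{document}
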